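\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\modd}{\mathit{mod}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Deductive Inference for the Exteriors of Finite-Domain Theories:\\
A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makino and Ono proved that deduction for the $\ga$-exterior of a Horn theory is
co-NP-complete, and solved it for small $\ga$ by an exhaustive search over the
literals of the query. We determine when such a search can be avoided, for every
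finite constraint language over a finite domain. Theories are given by formulas,
and a query is a clause that forbids one assignment to $n$ variables. There are
three cases. If the language has a near-unanimity polymorphism, the problem is
fixed-parameter tractable in $\ga$. If it has an edge polymorphism but no
near-unanimity polymorphism, we solve the problem in time $O(n/\ga)^{\ga/2}$ times
a polynomial, and show that it is at least as hard as decoding $\ga$ errors in a
linear code. For all other languages, the problem is W[SAT]-hard, and the exponent
$\ga$ of exhaustive search cannot be replaced by $(1-\varepsilon)\ga$ unless the
Strong Exponential Time Hypothesis fails. We also show that, in the first two
cases, deduction for the envelopes of the exteriors is possible in polynomial time.
\end{abstract}

\section{Introduction}

A conclusion drawn from an imperfect knowledge base is more trustworthy if it
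survives small errors. Makino and Ono \cite{MO} made this precise by means of the
interiors and exteriors of Makino and Ibaraki \cite{MI}. The $\ga$-exterior
$\sigma_\ga(\Sigma)$ of a theory $\Sigma$ has as its models all assignments within
Hamming distance $\ga$ of a model of $\Sigma$. Thus $\sigma_\ga(\Sigma)\models c$
says that the clause $c$ still follows from $\Sigma$ after any $\ga$ of its
literals have been discarded.

For Horn theories, Makino and Ono found that interiors keep deduction easy, whereas
exteriors make it co-NP-complete. Their algorithm for exteriors examines, in the
worst case, about $|c|^\ga$ subclauses of the query. The same exhaustive search is
available for any class of theories in which ordinary deduction is tractable, but it
is already impractical for moderate $\ga$. A designer who wants such safe reasoning
therefore needs to know which representation languages allow something better.

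\medskip
\noindent{\bf Main problems considered}.
We fix a finite domain $D$ and a finite set $\Gamma$ of relations on $D$, called a
\emph{language}. A $\Gamma$-theory is a conjunction of constraints from $\Gamma$.
Horn 3-CNFs, 2-CNFs and systems of three-variable linear equations over a finite
field are examples. A query is a clause $c=\bigvee_{i\in I}(x_i\ne a_i)$. Over
$\{0,1\}$, every clause has this form. We write $n=|c|$, and $N$ for the size of the
whole input.

\begin{itemize}
\item For which $\Gamma$ can $\sigma_\ga(\Sigma)\models c$ be decided in time
$f(\ga)N^{O(1)}$, i.e., when is the problem fixed-parameter tractable (FPT)?
\item For which $\Gamma$ can exhaustive search be improved, either to time
$f(\ga)N^{\rho\ga+O(1)}$ with $\rho<1$ or, for unrestricted $\ga$, to time
$(2-\varepsilon)^nN^{O(1)}$? Which exponents $\rho$ occur?
\end{itemize}

\noindent{\bf Main results}.
We answer these questions under standard hypotheses (see Figure~\ref{fig} and
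Theorem~\ref{th-main}). Constants in $O(\cdot)$ may depend on $\Gamma$, but not
on $\ga$.

\begin{itemize}
\item If $\Gamma$ has an \emph{edge} polymorphism, the problem can be solved in time
$O(n/\ga)^{\ga/2}N^{O(1)}$, roughly the square root of exhaustive search. It can
also be solved in time $(2-\varepsilon)^nN^{O(1)}$ for some $\varepsilon>0$. These
are the languages with \emph{few subpowers} \cite{BIMMVW}. They include all languages
with a Maltsev or a near-unanimity polymorphism.

\item If $\Gamma$ has no edge polymorphism, then weighted satisfiability of monotone
formulas reduces to the problem with no change of the parameter. Hence the problem
is W[SAT]-hard, and no exponent $\rho<1$ is possible unless the Strong Exponential
Time Hypothesis (SETH) fails. If $\Gamma$ contains the unit constraints $x=a$, then
SETH also excludes time $(2-\varepsilon)^nN^{O(1)}$.

\item If $\Gamma$ has a \emph{near-unanimity} polymorphism, the problem is FPT by
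simple branching. If it has an edge polymorphism but no near-unanimity polymorphism,
then syndrome decoding over some prime field reduces to the problem, again with no
change of the parameter. Hence the problem is W[1]-hard, and an exponent below $1/2$
would improve on meet-in-the-middle decoding of linear codes.

\item If $\Gamma$ has an edge polymorphism, deduction for the envelopes of exteriors
takes polynomial time, even when $\ga$ is part of the input. For Horn theories this
problem is co-NP-complete \cite{MO}.
\end{itemize}

\begin{figure}[t]
\begin{center}\small
\begin{tabular}{l|cccc}\hline
Polymorphisms of $\Gamma$ & Boolean example & Interiors & Exteriors & Envelopes\\ \hline
Near-unanimity & 2-CNF & P & $2^{O(\ga)}$ & P\\
Edge, but no near-unanimity & linear equations & P & $O(n/\ga)^{\ga/2}$ $^\dag$ & P\\
No edge$^\star$ & Horn & P & $n^{\ga}$ $^\ddag$ & not classified\\ \hline
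\end{tabular}
\end{center}
{\small
$^\star$: The upper bounds in this row assume that ordinary deduction is in P.\\
$^\dag$: W[1]-hard, and at least as hard as decoding $\ga$ errors over some prime field.\\
$^\ddag$: W[SAT]-hard. Under SETH, the exponent cannot be lowered to $(1-\varepsilon)\ga$.}
\caption{Deduction from $\Gamma$-theories. Polynomial factors are omitted.}
\label{fig}
\end{figure}

We treat only the formula-based representation. The exponent $1/2$ is shown to be
optimal relative to decoding; we do not derive its optimality from SETH.

\medskip
\noindent{\bf Earlier work}.
Over the Boolean domain, the complement of our problem is {\sc Distance-SAT}
\cite{BM}. Behrisch et al.\ \cite{BHMS} classified the approximability of finding
a nearest model, and Kim et al.\ \cite{KKPW} classified the parameterized complexity
of minimizing the number of violated Boolean constraints. K\"unnemann and Marx
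\cite{KM} determined the exponents for finding Boolean models of a prescribed weight.
For $D=\{0,1\}$, our three cases reduce to familiar facts about hitting sets and
decoding. The contribution here is that no other behavior occurs on any finite
domain, where the languages cannot be listed. On general domains, Bulatov and Marx
\cite{BuM} parameterized by the size of a solution. They count all variables, while
in our problem the variables outside the query are free of charge. Near-unanimity
is also known to be necessary for constant-factor approximation of related
minimization problems, unless P${}={}$NP \cite{DKM,DHL}.

We use several ideas from elsewhere. Meeting in the middle goes back to Horowitz and
Sahni \cite{HS}, and Lagerkvist and Wahlstr\"om \cite{LW} applied it to the
satisfiability of rectangular constraints. Relations with an edge polymorphism need
not be rectangular, and the two halves that our algorithm matches need not form a
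model. We use the parallelogram property of Kearnes and Szendrei \cite{KS} to show
that they nevertheless identify a correct set of literals to discard. The lower
bounds rest on two theorems of Barto \cite{Barto13,Barto18}. The use of non-modular
congruence lattices to simulate formulas is due to Bova, Chen and Valeriote
\cite{BCV}; see also \cite{CV}. To preserve $\ga$ exactly, we need a gadget that is
controlled by a \emph{single} variable, and this is supplied by Lemma~\ref{lem-switch}.

\medskip
Section~\ref{sec-pre} collects definitions and the algebraic results that we cite.
Section~\ref{sec-alg} gives the algorithms and Section~\ref{sec-hard} the lower
bounds. Interiors and envelopes are treated in Section~\ref{sec-env}.

\section{Preliminaries}\label{sec-pre}

\subsection*{Theories and Their Exteriors}

Throughout, $D$ is a fixed finite set with $|D|\ge2$ and $\Gamma$ is a fixed finite
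language on $D$. A \emph{$\Gamma$-theory} $\Sigma$ is a finite set of constraints
$R(x_{i_1},\dots,x_{i_r})$ with $R\in\Gamma$, in which variables may be repeated. Its
set of models is $\modd(\Sigma)$. In a theory \emph{with constants}, elements of $D$
may also be used as arguments. For a tuple $z$, a set $R$ of tuples and a set $K$ of
coordinates, $z_K$ and $R_K$ denote the projections onto $K$.

An assignment is a model of $\sigma_\ga(\Sigma)$ if some assignment within Hamming
distance $\ga$ of it is a model of $\Sigma$. It is a model of the interior
$\sigma_{-\ga}(\Sigma)$ if all these assignments are. For a clause
$c=\bigvee_{i\in I}(x_i\ne a_i)$, let $a=(a_i)_{i\in I}$ and
\[
\dist(\Sigma,c)=\min_{v\in\modd(\Sigma)}|\{i\in I\mid v_i\ne a_i\}|,
\]
where $\min\emptyset=\infty$. Then
\begin{equation}\label{eq-dist}
\sigma_\ga(\Sigma)\not\models c
\iff \dist(\Sigma,c)\le\ga
\iff a_{I\setminus X}\in\modd(\Sigma)_{I\setminus X}
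\text{ for some $X\subseteq I$, $|X|\le\ga$}.
\end{equation}
We call the problem of deciding $\sigma_\ga(\Sigma)\models c$ for $\Gamma$-theories
{\sc Exterior}$(\Gamma)$. By \eqref{eq-dist} we may assume $\ga\le n$, and the
problem can be solved by $\binom n\ga$ ordinary deductions.

\subsection*{Polymorphisms}

A set of tuples is \emph{closed} under an operation $g:D^m\to D$ if applying $g$
coordinatewise to any $m$ members gives a member. If all relations of $\Gamma$ are
closed under $g$, then $g$ is a \emph{polymorphism} of $\Gamma$. In this case
$\modd(\Sigma)$ and its projections are closed under $g$ for every $\Gamma$-theory
$\Sigma$. An operation is \emph{idempotent} if $g(x,\dots,x)=x$.

An operation of arity at least $3$ is a \emph{near-unanimity} operation if it returns
$x$ whenever all but at most one of its arguments are $x$. For $k\ge2$, a
\emph{$k$-edge} operation is an operation $e$ of arity $k+1$ such that, for all
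$x,y\in D$,
\begin{align}
e(y,y,x,x,\dots,x)&=x,\label{e1}\\
e(y,x,y,x,\dots,x)&=x,\label{e2}\\
e(x,\dots,x,y,x,\dots,x)&=x\quad\text{if $y$ is in one of the positions $4,\dots,k+1$}.\label{e3}
\end{align}
Edge operations are idempotent. A near-unanimity operation becomes an edge operation
when a dummy first argument is added.

\begin{exmp}\rm
The language of 2-clauses has the ternary majority operation as a near-unanimity
polymorphism. Linear equations over $\FF_2$ have the $2$-edge polymorphism
$x\oplus y\oplus z$. The idempotent polymorphisms of Horn 3-clauses are the
conjunctions of variables, and none of them is an edge operation.

For a mixed example on $\{0,1,2\}$, take the relations $(x=2\vee y=2)$ and
$(x\ne2\vee y\ne2)$, together with
$\{(x,y,z)\in\{0,1\}^3\mid x\oplus y\oplus z=0\}\cup\{(2,2,2)\}$. These express
parity constraints that are switched on and off by 2-clauses. A $3$-edge
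polymorphism $e(x_1,x_2,x_3,x_4)$ is given as follows. Its value is $2$ if at least
two of $x_2,x_3,x_4$ are $2$. It is $x_1\oplus x_2\oplus x_3$ if none of
$x_1,x_2,x_3$ is $2$. Otherwise it is the first of $x_2,x_3,x_4$ that differs
from $2$.
\end{exmp}

Let $\bA$ be the algebra on $D$ whose operations are all idempotent polymorphisms of
$\Gamma$. Let $\cV$ be the variety that it generates, i.e., the class of homomorphic
images of subalgebras of powers of $\bA$. Every identity of $\bA$ holds in $\cV$. We
call $\cV$ \emph{modular}, \emph{distributive} or \emph{meet-semidistributive} if
the congruence lattices of all its members have that property. Since $\bA$ is the
polymorphism algebra of a finite language, namely $\Gamma$ with the singleton
relations added, the following results apply to it.

\begin{description}
\item[(F1)] If $\Gamma$ has an edge polymorphism, then satisfiability of
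$\Gamma$-theories with constants is decidable in polynomial time \cite{IMMVW}.

\item[(F2)] $\cV$ is modular if and only if $\Gamma$ has an edge polymorphism
\cite{Barto18,BIMMVW}. If $\cV$ is distributive, then $\Gamma$ has a near-unanimity
polymorphism \cite{Barto13}.

\item[(F3)] $\cV$ is modular if and only if all its members have the \emph{shifting
property} \cite{Gumm}: if $\theta,\eta,\gamma$ are congruences with
$\theta\cap\eta\subseteq\gamma$, and
$(p,q),(p',q')\in\theta$, $(p,p'),(q,q')\in\eta$ and $(p',q')\in\gamma$, then
$(p,q)\in\gamma$.

\item[(F4)] If $\cV$ is not meet-semidistributive, then some homomorphic image of a
subalgebra of $\bA$ is a reduct of a finite module with at least two elements
\cite{HM,Szendrei,Valeriote}.

\item[(F5)] A nonempty relation that is closed under all operations of $\bA$ can be
defined from $\Gamma$, constants and equality by conjunction and existential
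quantification \cite{Geiger}.
\end{description}

\section{Deductive Inference from Theories with an Edge Polymorphism}\label{sec-alg}

In this section $\Gamma$ has a $k$-edge polymorphism $e$, and ``closed'' means closed
under $e$.

\subsection{Linked Tuples}

Let $R\subseteq D^J$, and let $J$ be split into two disjoint parts $L$ and $L'$, one
of which may be empty. We view $R$ as the edge set of a bipartite graph with sides
$R_L$ and $R_{L'}$. Two tuples are \emph{linked in $R$} if they are vertices of the
same connected component. A tuple $z\in D^J$ is \emph{locally consistent} with $R$
if $z_K\in R_K$ for all $K\subseteq J$ with $|K|\le2k$. Both properties are preserved
when coordinates are projected out.

The first lemma is a form of the parallelogram theorem of Kearnes and Szendrei
\cite{KS}. We include a direct proof.

\begin{lem}\label{lem-link}
Let $R\subseteq D^J$ be closed. If $z$ is locally consistent with $R$, and $z_L$ and
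$z_{L'}$ are linked in $R$, then $z\in R$.
\end{lem}

\begin{proof}
We use induction on $|J|$. There is nothing to prove if $|J|\le2k$. Otherwise we may
assume by symmetry that $|L|\ge k$. Write $z=(x,y)$ with $x=z_L$, and choose distinct
$i_2,\dots,i_k\in L$. By the induction hypothesis for $R_{J\setminus\{i_j\}}$, there
is a tuple $z^j\in R$ that agrees with $z$ outside $i_j$. Write $z^2=(x',y)$.

We first claim that, for every closed $S\supseteq R$,
\begin{equation}\label{eq-three}
(x,y_0),\ (x_0,y_0),\ (x_0,y)\in S\quad\Longrightarrow\quad z\in S.
\end{equation}
Let $y'=e(y,y_0,y,\dots,y)$. The claim follows from the three equalities
\begin{align*}
e\bigl((x_0,y),(x_0,y_0),z^2,z^2,\dots,z^2\bigr)&=(x',y'),\\
e\bigl(z^2,(x,y_0),z^2,z^3,\dots,z^k\bigr)&=(x,y'),\\
e\bigl((x',y'),z^2,(x,y'),z^3,\dots,z^k\bigr)&=(x,y).
\end{align*}
On $L'$, the first two hold by the definition of $y'$, and the third by \eqref{e2}.
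On $L$, the first holds by \eqref{e1}. At $i_2$, the second holds by \eqref{e2} and
the third by \eqref{e1}. Both hold at $i_3,\dots,i_k$ by \eqref{e3}, and on the rest
of $L$ by idempotence.

Now suppose that $z\notin R$, and let $S\supseteq R$ be a maximal closed set that
avoids $z$. Suppose that $(u,v),(u',v),(u,v')\in S$ but $(u',v')\notin S$. By
maximality, $z=g(r_1,\dots,r_m,(u',v'))$ for some $r_1,\dots,r_m\in S$ and some
operation $g$ composed from $e$. Replacing the last argument by $(u',v)$, $(u,v)$
and $(u,v')$ gives members of $S$ of the form $(x,y_0)$, $(x_0,y_0)$ and $(x_0,y)$.
This contradicts \eqref{eq-three}. Hence the ends of every path of length three in
$S$ are adjacent, so every component of $S$ is a complete bipartite graph. Since $x$
and $y$ are linked in $S$, we obtain $z\in S$, a contradiction.
\end{proof}

The graph of $R$ may have exponentially many vertices. To show that its components
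have polynomial diameter, we use the signature argument of \cite{BIMMVW}.

\begin{lem}\label{lem-chain}
A chain of closed subsets of $D^m$ has at most $q(m)=(m|D|+1)^{2k}+m|D|^2$ proper
inclusions.
\end{lem}

\begin{proof}
Let the \emph{signature} of $R$ consist of all pairs $(K,r_K)$ with $r\in R$ and
$|K|\le2k$, and of all triples $(i,r_i,r'_i)$ such that $r,r'\in R$ agree on the
coordinates before $i$. It grows with $R$ and has at most $q(m)$ elements. It thus
suffices to show that closed sets $R\subseteq S$ with the same signature are equal.

Let $z\in S$. Then $z$ is locally consistent with $R$, and in particular
$R\ne\emptyset$. We show $z_{\le i}\in R_{\le i}$ by induction on $i$. Let $r\in R$
agree with $z$ before $i$. The triple $(i,r_i,z_i)$ is in the signature of $S$, and
hence in that of $R$. So there is a tuple $x$ with $(x,r_i),(x,z_i)\in R_{\le i}$.
The walk $z_{<i},r_i,x,z_i$ links $z_{<i}$ and $z_i$ in $R_{\le i}$, and
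Lemma~\ref{lem-link} gives $z_{\le i}\in R_{\le i}$.
\end{proof}

Let $M=\modd(\Sigma)_I$ and $I=L\cup L'$. The \emph{name} of a vertex of the graph
of $M$ is the lexicographically least member of $M_{L'}$ in its component. Two
vertices are linked exactly when they have the same name.

\begin{lem}\label{lem-name}
Given $\Sigma$, $L$, $L'$ and a tuple in $D^L$ or $D^{L'}$, we can decide in
polynomial time whether it is a vertex and, if so, compute its name.
\end{lem}

\begin{proof}
By (F1) we can test whether the tuple is a vertex, and find a neighbor of it by
fixing one variable at a time. So it suffices to compute the name of $x\in M_L$.

Let $B_j\subseteq M_{L'}$ be the set of ends of walks of length $2j+1$ from $x$.
Applying $e$ to such walks gives another such walk, because $e$ is idempotent. Hence
$B_j$ is closed. We have $B_j\subseteq B_{j+1}$, and the sequence is constant after
the first equality. By Lemma~\ref{lem-chain}, $B_{q(n)}$ consists of all members of
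$M_{L'}$ in the component of $x$.

Take $2q(n)+1$ disjoint copies of $\Sigma$. Identify the $L'$-variables of copies $j$
and $j+1$ for odd $j$, and their $L$-variables for even $j$. Substitute $x$ for the
$L$-variables of the first copy. The resulting theory has polynomial size, and the
projection of its models onto the $L'$-variables of the last copy is $B_{q(n)}$. The
least member of this set is found by at most $n|D|$ applications of (F1).
\end{proof}

\subsection{Exteriors}

Algorithm~\ref{alg} first branches until the tuple $a$ is locally consistent. It then
corrects the two halves of $a$ separately and compares their names.

\begin{algorithm}[ht]
\caption{Deduction-Exterior-from-Edge-Theory}\label{alg}
\begin{description}
\item[Input:] A $\Gamma$-theory $\Sigma$, a clause
$c=\bigvee_{i\in I}(x_i\ne a_i)$ and an integer $0\le\ga\le|I|$.
\item[Output:] Yes if $\sigma_\ga(\Sigma)\models c$, and No otherwise.
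\item[Step 0.] {\bf If} $\Sigma$ has no model, {\bf then} return Yes.
Write $M$ for $\modd(\Sigma)_I$.
\item[Step 1.] {\bf If} $a_K\notin M_K$ for some $K\subseteq I$ with $|K|\le2k$,
{\bf then} fix one such $K$ and do the following. If $\ga=0$, return Yes. Otherwise,
for each $i\in K$, call the algorithm with $I\setminus\{i\}$ and $\ga-1$. Return Yes
if all calls return Yes, and No otherwise.
\item[Step 2.] {\bf For} each split of $I$ into an initial segment $L$ and the
remainder $L'$ {\bf do} the following.

List the names of all $x\in M_L$ within distance $\lceil\ga/2\rceil$ of $a_L$.

List the names of all $y\in M_{L'}$ within distance $\lfloor\ga/2\rfloor$ of $a_{L'}$.

Sort the two lists. {\bf If} they have a name in common, {\bf then} return No.
\item[Step 3.] Return Yes.
\end{description}
\end{algorithm}

\begin{thm}\label{th-half}
Let $\Gamma$ have a $k$-edge polymorphism, and let $C=24k^2|D|$. For
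$1\le\ga\le n$, {\sc Exterior}$(\Gamma)$ can be solved in
$(Cn/\ga)^{\ga/2}N^{O(1)}$ time.
\end{thm}

\begin{proof}
Step 1 is correct because every model of $\Sigma$ differs from $a$ somewhere in $K$.
Suppose that Step 2 is reached, so that $a$ is locally consistent with $M$.

Assume that some $z\in M$ differs from $a$ in at most $\ga$ positions. Some split
puts at most $\lceil\ga/2\rceil$ of these positions into $L$ and at most
$\lfloor\ga/2\rfloor$ into $L'$. The vertices $z_L$ and $z_{L'}$ are adjacent, so
they have the same name and the algorithm returns No.

Conversely, assume that $x$ and $y$ in Step 2 have the same name. The tuple $(x,y)$
need not belong to $M$. Let $X$ be the set of positions in which it differs from $a$,
so that $|X|\le\ga$. Projecting a path from $x$ to $y$ shows that $a_{L\setminus X}$
and $a_{L'\setminus X}$ are linked in $M_{I\setminus X}$. Moreover,
$a_{I\setminus X}$ is locally consistent with $M_{I\setminus X}$.
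Lemma~\ref{lem-link} gives $a_{I\setminus X}\in M_{I\setminus X}$, and the answer No
is correct by \eqref{eq-dist}.

There are at most $(\ga+1)(2k)^\ga$ calls. Each list is produced from at most
\[
\sum_{j\le\lceil\ga/2\rceil}\binom nj|D|^j\ \le\ (n|D|+1)\,(6|D|n/\ga)^{\ga/2}
\]
tuples, and each tuple is handled in polynomial time by Lemma~\ref{lem-name}. This
gives the stated bound.
\end{proof}

For large $\ga$, we combine Theorem~\ref{th-half} with a covering code, in the manner
of monotone local search \cite{FGLS}.

\begin{cor}\label{cor-exp}
If $\Gamma$ has an edge polymorphism, then {\sc Exterior}$(\Gamma)$ can be solved in
$(2-\varepsilon)^nN^{O(1)}$ time for some $\varepsilon>0$ that depends only on
$\Gamma$.
\end{cor}

\begin{proof}
For every large enough $b$, there is a family $\mathcal C$ of at most
$2^{b+1}b^{-3/4}$ subsets of a $b$-set such that every subset $S$ contains some
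$Y\in\mathcal C$ with $|S\setminus Y|\le1$. Indeed, select each subset with
probability $\tau=b^{-3/4}$, and then add all $S$ for which the condition fails. The
expected number of added sets is at most $\sum_S(1-\tau)^{|S|}=(2-\tau)^b$, which is
at most $2^b\tau$ for large $b$. Fix such a $b$ with $2b^{-3/4}\sqrt{2Cb}\le1/2$.

We may assume $n\ge b$. Divide $I$ into $r=\lfloor n/b\rfloor$ blocks of size $b$ and
a remainder. Consider all $Y\subseteq I$ with $|Y|\le\ga$ that meet each block in a
member of $\mathcal C$. For each of them, run Algorithm~\ref{alg} on $I\setminus Y$
with radius $\min\{\ga-|Y|,r\}$. Every set $X$ in \eqref{eq-dist} contains such a $Y$
with $|X\setminus Y|\le r$. Hence $\sigma_\ga(\Sigma)\not\models c$ if and only if
some run returns No.

There are at most $2^n(2b^{-3/4})^r$ runs. The bound of Theorem~\ref{th-half}
increases with $n$ and $\ga$, and $n\le2br$. So each run takes $(2Cb)^{r/2}N^{O(1)}$
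time, and the total is $2^{n-r}N^{O(1)}$.
\end{proof}

With a near-unanimity polymorphism, Step 2 is unnecessary.

\begin{prop}\label{prop-nu}
If $\Gamma$ has a near-unanimity polymorphism of arity $\ell+1$, then
{\sc Exterior}$(\Gamma)$ can be solved in $\ell^\ga N^{O(1)}$ time.
\end{prop}

\begin{proof}
By the Baker--Pixley theorem \cite{BP}, $a\in M$ holds whenever $a_K\in M_K$ for all
$K$ with $|K|\le\ell$. We therefore use the bound $\ell$ in Step 1, and return No if
no set $K$ is found.
\end{proof}

\section{Hardness of Deductive Inference for Exteriors}\label{sec-hard}

Consider a problem whose instances include an integer $\ga$. We say that it
\emph{reduces exactly} to {\sc Exterior}$(\Gamma)$ if an instance of size $N$ can be
transformed in polynomial time into $\Sigma$ and $c$ of size $O((\ga+1)N)$ such that
the instance is positive if and only if $\sigma_\ga(\Sigma)\not\models c$, with the
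same $\ga$. The next lemma allows us to use constants in such reductions.

\begin{lem}\label{lem-const}
Given a $\Gamma$-theory $\Sigma$ with constants, a clause $c$ and $\ga$, we can
construct in polynomial time a $\Gamma$-theory $\Sigma'$ and a clause $c'$, of size
$O((\ga+1)N)$, such that $\dist(\Sigma',c')\le\ga$ if and only if
$\dist(\Sigma,c)\le\ga$.
\end{lem}

\begin{proof}
For $j=0,\dots,\ga$, obtain $\Sigma_j$ from $\Sigma$ by replacing each constant $d$
by a new variable $z_{d,j}$. Let $\Sigma'=\bigcup_j\Sigma_j$ and
$c'=c\vee\bigvee_{d,j}(z_{d,j}\ne d)$. A model of $\Sigma$ extends to $\Sigma'$ at no
cost by setting $z_{d,j}=d$. Conversely, in a model of $\Sigma'$ at distance at most
$\ga$, there is a $j$ with $z_{d,j}=d$ for all $d$. Its restriction to the original
variables is then a model of $\Sigma$.
\end{proof}

\subsection{Languages without an Edge Polymorphism}

The Horn clauses $w\wedge p\to q$ and $w\wedge q\to p$ form a switch: they force
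$p=q$ unless the single variable $w$ is changed from $1$ to $0$. We show that every
language without an edge polymorphism has a similar switch. Its states will be
binary operations on $D$.

Let $\pi_1(x,z)=x$ and $\pi_2(x,z)=z$. For a $5$-ary idempotent polymorphism $g$, let
\[
g^-(x,z)=g(x,z,x,z,x),\qquad g^+(x,z)=g(x,z,x,z,z).
\]
For $o,u\in D$, let $G_{o,u}$ be the undirected graph on the idempotent binary
operations that has an edge $\{g^-,g^+\}$ for every such $g$ with $g(o,o,u,u,u)=o$.

\begin{lem}\label{lem-switch}
If $\Gamma$ has no edge polymorphism, then there are distinct $o,u\in D$ such that
$\pi_1$ and $\pi_2$ lie in different components of $G_{o,u}$.
\end{lem}

\begin{proof}
In $G_{o,o}$, the fifth projection gives the edge $\{\pi_1,\pi_2\}$. So suppose that
$\pi_1$ and $\pi_2$ are connected in $G_{o,u}$ for all $o,u\in D$. We prove the
following statement for all $\bB,\bC\in\cV$.

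\begin{quote}
$(*)$ Let $T$ be a subalgebra of $\bB\times\bB\times\bC$ that contains
\[
(s,s,o),\quad(t,t,o),\quad(s,s,u),\quad(t,t,u),\quad(s,t,u).
\]
Then $s$ and $t$ are connected in the undirected graph $T_o$ whose edges are the
pairs $\{p,q\}$ with $(p,q,o)\in T$.
\end{quote}

First let $\bC=\bA^m$. We use induction on the number of coordinates in which the
tuples $o$ and $u$ differ. If $o=u$, then $\{s,t\}$ is an edge. Otherwise choose $i$
with $o_i\ne u_i$, and a path from $\pi_1$ to $\pi_2$ in $G_{o_i,u_i}$. Since the
identities of $\bA$ hold in $\bB$, we may evaluate the operations on this path at
$(s,t)$, and obtain a sequence that leads from $s$ to $t$. It therefore suffices to
connect $s'=g^-(s,t)$ and $t'=g^+(s,t)$ in $T_o$ for each $g$ that gives an edge of
the path.

Let $u'=g(o,o,u,u,u)$. Applying $g$ to the five given triples shows that
$(s',t',u')\in T$. Replacing the fifth triple by $(s,s,u)$ or $(t,t,u)$ shows that
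$(s',s',u'),(t',t',u')\in T$. Applying $g^-$ and $g^+$ to the first two triples shows
that $(s',s',o),(t',t',o)\in T$. Finally, $u'$ agrees with $o$ at $i$ by the choice
of $g$, and wherever $u$ does by idempotence. So the induction hypothesis connects
$s'$ and $t'$.

Now let $\bC\in\cV$ be arbitrary. The binary operations of $\bA$ form a subalgebra
$\mathbf F$ of $\bA^{D\times D}$. The map $f\mapsto f(o,u)$ is a homomorphism from
$\mathbf F$ to $\bC$ that sends $\pi_1$ to $o$ and $\pi_2$ to $u$. Hence
\[
\{(p,q,f)\mid f\in\mathbf F,\ (p,q,f(o,u))\in T\}
\]
is a subalgebra of $\bB\times\bB\times\bA^{D\times D}$. Applying the case already
proved to it, with $\pi_1,\pi_2$ in place of $o,u$, gives $(*)$.

We next derive the shifting property. Let $\theta,\eta,\gamma$ and $p,q,p',q'$ be as
in (F3), in some member of $\cV$, and put
\[
T=\{(x/\eta,\ y/\eta,\ x/\theta)\mid (x,y)\in\theta\cap\gamma\}.
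\]
This is a subalgebra of a product of three quotient algebras. Let $s=p/\eta$,
$t=q/\eta$, $o=p/\theta$ and $u=p'/\theta$. The pairs $(p,p)$, $(q,q)$, $(p',p')$,
$(q',q')$ and $(p',q')$ give the five triples of $(*)$. So there is a path from $s$
to $t$ in $T_o$. The two ends of each edge of this path have $\gamma$-related
representatives in the $\theta$-class $o$. This class contains $p$ and $q$, and any
two $\eta$-related elements of it are $\gamma$-related, because
$\theta\cap\eta\subseteq\gamma$. Following the path, we obtain $(p,q)\in\gamma$.

By (F3), $\cV$ is modular. By (F2), $\Gamma$ has an edge polymorphism, a
contradiction.
\end{proof}

{\sc Weighted Monotone Formula} asks whether a given formula $\varphi$ over
$\{\wedge,\vee\}$ can be satisfied by making at most $\ga$ variables true. It is
W[SAT]-complete \cite{DF}, and contains {\sc Hitting Set}.

\begin{thm}\label{th-formula}
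If $\Gamma$ has no edge polymorphism, then {\sc Weighted Monotone Formula} reduces
exactly to {\sc Exterior}$(\Gamma)$.
\end{thm}

\begin{proof}
Take $o$ and $u$ from Lemma~\ref{lem-switch}. The \emph{switch} is the following
theory with constants, whose size depends only on $\Gamma$. It has a variable for
each entry of the table of an operation $g:D^5\to D$, except that the entry
$g(d,\dots,d)$ is the constant $d$. For each $R\in\Gamma$ and each five tuples of
$R$, it has the constraint that their image under $g$ lies in $R$. Its models are
thus the $5$-ary idempotent polymorphisms.

The entries $g(x,z,x,z,x)$ with $x\ne z$ form the \emph{input port} of the switch,
and the entries $g(x,z,x,z,z)$ with $x\ne z$ form its \emph{output port}. We identify
the values of the ports with the operations $g^-$ and $g^+$. The entry $g(o,o,u,u,u)$
is the \emph{control}. All these variables are distinct. The five projections show
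that the triple (input, output, control) can take the values
\begin{equation}\label{eq-five}
(\pi_1,\pi_1,o),\quad(\pi_2,\pi_2,o),\quad(\pi_1,\pi_1,u),\quad
(\pi_2,\pi_2,u),\quad(\pi_1,\pi_2,u).
\end{equation}
If the control is $o$, the two ports lie in the same component of $G_{o,u}$.

Let $\varphi$ have variables $y_1,\dots,y_n$, and introduce variables
$w_1,\dots,w_n$. We assign to each subformula a theory with an input and an output
port. An occurrence of $y_i$ receives a new switch with control $w_i$. For a
disjunction, we join the two theories in series, identifying the output port of the
first with the input port of the second. For a conjunction, we join them in parallel,
identifying the two input ports and the two output ports. In the theory for
$\varphi$, we substitute the values of $\pi_1$ for the input port and those of
$\pi_2$ for the output port. Call the result $\Sigma$, and let
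$c=\bigvee_i(w_i\ne o)$.

Given a satisfying assignment of $\varphi$, set $w_i=u$ if $y_i$ is true, and $w_i=o$
otherwise. By \eqref{eq-five}, the theory of any subformula has models with these
controls whose ports are $(\pi_1,\pi_1)$ and $(\pi_2,\pi_2)$. By induction, the
theory of a true subformula also has one whose ports are $(\pi_1,\pi_2)$. Hence these
values of the $w_i$ extend to a model of $\Sigma$.

Conversely, given a model of $\Sigma$, make $y_i$ true if and only if $w_i\ne o$. By
induction, the two ports of every false subformula lie in the same component of
$G_{o,u}$. Since $\pi_1$ and $\pi_2$ do not, $\varphi$ is true.

Thus $\dist(\Sigma,c)$ is the least weight of a satisfying assignment of $\varphi$.
Lemma~\ref{lem-const} removes the constants.
\end{proof}

SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $m$
variables cannot be solved in $O((2-\varepsilon)^m)$ time. We need only its
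consequence that satisfiability of formulas $\psi$ over $\{\wedge,\vee,\neg\}$ has no
$(2-\varepsilon)^m|\psi|^{O(1)}$ time algorithm. The encoding in the next proof
follows \cite{PW,Cygan}.

\begin{cor}\label{cor-seth}
Assume SETH, and let $\Gamma$ have no edge polymorphism. Then
{\sc Exterior}$(\Gamma)$ cannot be solved in $f(\ga)N^{\rho\ga+O(1)}$ time for any
function $f$ and any $\rho<1$. If $\Gamma$ contains all singleton unary relations, it
cannot be solved in $(2-\varepsilon)^nN^{O(1)}$ time for any $\varepsilon>0$ either.
\end{cor}

\begin{proof}
Let $\psi$ have $m$ variables, with negations only at the variables. Divide the
variables into $r$ blocks of size at most $b$. For each block take $h$ new variables,
and encode the assignments of the block by distinct $w$-subsets of them, where
$\binom hw\ge2^b$. We regard a codeword as the conjunction of its variables. Replace
every literal of $\psi$ by the disjunction of the codewords of its block that make it
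true. For every block, conjoin the disjunction of all its codewords.

The resulting monotone formula $\varphi$ has $rh$ variables and size $O(|\psi|2^bw)$.
A satisfying assignment of weight at most $\ga=rw$ consists of exactly one codeword
per block. So it exists if and only if $\psi$ is satisfiable.

For the first claim, let $r=\ga$ be a constant, $b=\lceil m/\ga\rceil$, $w=1$ and
$h=2^b$. Theorem~\ref{th-formula} gives an instance with $N=O(|\psi|2^{m/\ga})$. An
algorithm with running time $f(\ga)N^{\rho\ga+d}$ would decide $\psi$ in time
$2^{(\rho+d/\ga)m}|\psi|^{O(1)}$. This contradicts SETH for large $\ga$.

For the second claim, let $b$ be a large constant, $h=b+O(\log b)$ and
$w=\lfloor h/2\rfloor$. Constants can now be expressed by unary constraints, so
Lemma~\ref{lem-const} is not needed. The query therefore has length
$n=rh\le(h/b)m+O(1)$, and $h/b$ tends to $1$ as $b$ grows.
\end{proof}

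\subsection{Languages without a Near-Unanimity Polymorphism}

For a prime $p$, {\sc Decoding}$_p$ asks, given a matrix $H$ and a vector $b$ over
$\FF_p$, whether $H\xi=b$ has a solution with at most $\ga$ nonzero entries. It is
W[1]-hard \cite{DFVW,Bhatt}. Meeting in the middle solves it in
$f(\ga)N^{\ga/2+O(1)}$ time, and we know of no algorithm with a smaller coefficient
of $\ga$ in the exponent.

\begin{thm}\label{th-code}
If $\Gamma$ has an edge polymorphism but no near-unanimity polymorphism, then
{\sc Decoding}$_p$ reduces exactly to {\sc Exterior}$(\Gamma)$ for some prime $p$.
\end{thm}

\begin{proof}
By (F2), $\cV$ is modular but not distributive. A modular lattice that is not
distributive contains the diamond $M_3$, and so is not meet-semidistributive. By
(F4), there are a subalgebra $B$ of $\bA$ and a map $h$ from $B$ onto a nontrivial
finite abelian group $W$ with the following property. For every operation $g$ of
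$\bA$, there are endomorphisms $r_i$ of $W$ such that
\[
h(g(x_1,\dots,x_m))=\textstyle\sum_ir_i(h(x_i))\qquad(x_1,\dots,x_m\in B).
\]
Choose a prime $p$ dividing $|W|$. The subgroup $\{w\mid pw=0\}$ is nontrivial and is
preserved by all endomorphisms. Replacing $B$ by its preimage, we may assume that $W$
is a vector space over $\FF_p$. Fix $\omega\in W\setminus\{0\}$, a linear map
$\lambda:W\to\FF_p$ with $\lambda(\omega)=1$, and $o\in B$ with $h(o)=0$.

The relation $P=\{(x,y,z)\in B^3\mid h(x)+h(y)=h(z)\}$ is closed under all operations
of $\bA$, so it has a definition as in (F5). We eliminate the equalities in this
definition by substitution. Every binary projection of $P$ is $B^2$, so this neither
merges two free variables nor turns one into a constant.

Let $H\xi=b$ be given. We may assume that $H$ has no zero row or column. Using $P$
and new variables for partial sums, we obtain a theory $\Sigma$ with constants, of
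linear size, which expresses $w_1,\dots,w_n\in B$ and
\[
\textstyle\sum_iH_{ji}\,h(w_i)=b_j\,\omega\qquad\text{for every row $j$}.
\]
Let $c=\bigvee_i(w_i\ne o)$. A solution $\xi$ gives a model with $h(w_i)=\xi_i\omega$,
in which we take $w_i=o$ whenever $\xi_i=0$. A model gives the solution
$\xi_i=\lambda(h(w_i))$, which is zero wherever $w_i=o$. Hence $\dist(\Sigma,c)$ is
the least weight of a solution, and Lemma~\ref{lem-const} completes the reduction.
\end{proof}

Combining Theorems~\ref{th-half}, \ref{th-formula} and \ref{th-code} with
Proposition~\ref{prop-nu} and Corollaries~\ref{cor-exp} and \ref{cor-seth}, we obtain
the classification. Let us say that a problem \emph{admits exponent $\rho$} if it can
be solved in $f(\ga)N^{\rho\ga+O(1)}$ time for some $f$.

\begin{thm}\label{th-main}
Let $\Gamma$ be a finite language over a finite domain.
\begin{description}
\item[{\rm (i)}] If ${\rm FPT}\ne{\rm W}[1]$, then {\sc Exterior}$(\Gamma)$ is FPT in
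$\ga$ if and only if $\Gamma$ has a near-unanimity polymorphism.
\item[{\rm (ii)}] Under SETH, {\sc Exterior}$(\Gamma)$ admits an exponent below $1$
if and only if $\Gamma$ has an edge polymorphism. In that case it admits
exponent $1/2$.
\item[{\rm (iii)}] Assume SETH, and that {\sc Decoding}$_p$ admits no exponent below
$1/2$ for any prime $p$. Then {\sc Exterior}$(\Gamma)$ admits an exponent below $1/2$
if and only if $\Gamma$ has a near-unanimity polymorphism. In that case it admits
exponent $0$.
\item[{\rm (iv)}] Assume SETH, and that $\Gamma$ contains all singleton unary
relations. Then {\sc Exterior}$(\Gamma)$ can be solved in $(2-\varepsilon)^nN^{O(1)}$
time for some $\varepsilon>0$ if and only if $\Gamma$ has an edge polymorphism. \qed
\end{description}
\end{thm}

\section{Deductive Inference for Interiors and for Envelopes of Exteriors}
\label{sec-env}

\subsection{Interiors}

Since the arities in $\Gamma$ are bounded, interiors cause no difficulty. This is
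simpler than the result of \cite{MO}, which allows Horn clauses of any length.

\begin{prop}\label{prop-int}
For every $\Gamma$-theory $\Sigma$ and every $\ga$, the interior
$\sigma_{-\ga}(\Sigma)$ can be written in linear time as a $\Gamma$-theory with
constants. Consequently, $\sigma_{-\ga}(\Sigma)\models c$ reduces in polynomial time
to an ordinary deduction from a $\Gamma$-theory.
\end{prop}

\begin{proof}
Replace each constraint by all constraints obtained from it by substituting constants
for at most $\ga$ of its distinct variables. There are $O(1)$ of these. An assignment
satisfies all of them exactly when every assignment within distance $\ga$ satisfies
the original constraint. For the second claim, apply Lemma~\ref{lem-const} with
radius $0$.
\end{proof}

In the same way, the upper bounds of Section~\ref{sec-alg} apply to
$\sigma_\ga(\sigma_{-\gb}(\Sigma))\models c$ for arbitrary $\gb$.

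\subsection{Envelopes}

The \emph{envelope} $\Phi_e$ of a theory $\Phi$ has as its models the closure of
$\modd(\Phi)$ under all idempotent polymorphisms of $\Gamma$. For the language of
Horn 3-clauses, this is the Horn envelope.

\begin{thm}\label{th-env}
If $\Gamma$ has an edge polymorphism, then $\sigma_\ga(\Sigma)_e\models c$ can be
decided in polynomial time, given a $\Gamma$-theory $\Sigma$, a clause $c$ and a
nonnegative integer $\ga$.
\end{thm}

\begin{proof}
Let the polymorphism be $k$-edge. If $\ga=0$ or $\Sigma$ has no model, the query is an
ordinary deduction, which is handled by (F1). Otherwise let $M=\modd(\Sigma)_I$ and
$E=\modd(\sigma_\ga(\Sigma)_e)_I$, and fix $r\in M$. We have to decide whether
$a\in E$.

We claim that $a\in E$ whenever $a$ is locally consistent with $E$. Suppose by
induction that $a_{<i}\in E_{<i}$, and consider the graph of $E_{\le i}$ with
$L'=\{i\}$. Since $\ga\ge1$, the vertex $r_{<i}$ is adjacent to every element of $D$.
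The graph is therefore connected, and Lemma~\ref{lem-link} gives
$a_{\le i}\in E_{\le i}$. This proves the claim.

It remains to test $a_K\in E_K$ for the polynomially many sets $K$ with $|K|\le2k$.
Projection commutes both with taking exteriors and with closure under polymorphisms.
Hence $E_K$ is the closure of the set of tuples within distance $\min\{\ga,2k\}$ of
$M_K$. We compute $M_K$ by (F1), and then read $E_K$ from a finite table that depends
only on $\Gamma$.
\end{proof}

\end{document}
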